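\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the formula for the nonlocal capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nonlocal capacity of a nonsignaling box is the least amount of one-way
communication per copy needed to simulate many copies exactly with shared
randomness. Communication is measured by the entropy of the message given
the shared randomness, for the worst input distribution. Montina and Wolf
showed that, for discrete alphabets and finitely many measurements on the
receiver's side, this quantity is the minimum of a channel capacity over a
convex set. We give a short, self-contained proof of their theorem under the
same assumptions. The lower bound follows by choosing the distributions of
the inputs one at a time, starting from the last copy. The upper bound
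follows from a race between exponential variables and two uses of Jensen's
inequality. No fixed-point theorem, minimax theorem or coding theorem is
invoked.
\end{abstract}

\maketitle

\section{Introduction}

Two distant parties who measure an entangled state can obtain correlations
that shared randomness alone does not reproduce~\cite{bell}. A classical
simulation becomes possible once one party may send a message to the other,
and the size of this message has long been used to quantify
nonlocality~\cite{brassard,steiner,pironio,buhrman}. Montina and
Wolf~\cite{mw} considered the cost per copy when many copies of a
nonsignaling box are simulated together, and called its minimum the
\emph{nonlocal capacity}. Their main theorem (Theorem~2 of Ref.~\cite{mw})
concerns boxes with discrete alphabets and finitely many measurements for
the receiver. It identifies the nonlocal capacity with the smallest capacity
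$\mathcal D$ in a convex set of channels defined by a single copy. An
analogous formula for prepare-and-measure processes had been given in
Ref.~\cite{mpw}.

Each half of the proof in Ref.~\cite{mw} has one difficult step. For the
lower bound, it is the additivity of $\mathcal D$. The argument needs one
input distribution per copy, each optimal for a channel that depends on all
the other distributions. This is a fixed-point problem, and its solvability
is asserted in Appendix~A of Ref.~\cite{mw} without proof. The usual
alternative in direct-sum problems is to obtain a hard input distribution
from a minimax theorem~\cite{braverman,nachum}, after checking its convexity
and compactness hypotheses, and to apply the chain rule to independent
inputs~\cite{jain}.

For the upper bound, the difficult step is the simulation of a noisy channel.
Ref.~\cite{mw} imports it from the reverse Shannon theorem~\cite{bennett}
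and its single-shot version~\cite{harsha}. One could now use the strong
functional representation lemma of Li and El~Gamal~\cite{li-elgamal}
instead. Its proofs estimate the rank of a selected point of a Poisson
process~\cite{li-elgamal,li-pointwise}, or pass through an auxiliary
information measure by means of Wald's equation~\cite{hill} or the Mecke
equation~\cite{li-optimal}.

In this paper, we replace both steps with short direct arguments. For the
lower bound, we let each input depend on the preceding ones. The conditional
distributions can then be chosen in reverse order, and no choice disturbs
those already made. Each step needs only the definition of $\mathcal D$.
Backward induction is a standard device, but we have not found this use of it
in the literature. For the upper bound, we take the exponential race of
Ref.~\cite{li-elgamal} and bound the entropy of its winner with one explicit
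weight function. Here the sampler is known and sharper bounds are
available~\cite{li-optimal}; our contribution is the shorter derivation.
Apart from Jensen's inequality, we use only textbook properties of mutual
information~\cite{cover}: the chain rule, the data-processing inequality, and
the bound by the entropy. We first recall the definitions, then prove the
theorem, and finally note that the proof also covers the result of
Ref.~\cite{mpw}.

\section{Cost of simulating nonsignaling boxes}

We work in the setting of Ref.~\cite{mw}. A nonsignaling box (NS-box) is a
conditional distribution $P(r,s|a,b)$. Alice has input $a$ and outcome $r$,
and Bob has input $b\in\{1,\dots,M\}$ and outcome $s$. The variables $a$,
$r$ and $s$ range over finite or countable sets. The nonsignaling conditions
are
\begin{align}
\sum_s P(r,s|a,b)&=P(r|a), \label{ns1}\\
\sum_r P(r,s|a,b)&=P(s|b). \label{ns2}
\end{align}
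Superscripts label the copies of the box, and $\vec a=(a^1,\dots,a^N)$.
Capital letters denote the corresponding random variables, and logarithms are
to base~2.

A protocol for $N$ copies uses a shared random variable $Y$, independent of
the inputs. Alice draws her outcomes $\vec r$ and a discrete message $k$
from a distribution $P(k,\vec r\,|y,\vec a)$. Bob receives $k$ and draws
$\vec s$ from a distribution $P(\vec s\,|y,\vec b,k)$. The simulation must
be exact, that is,
\begin{multline}
\label{exact}
\E_Y\sum_k P(\vec s\,|Y,\vec b,k)\,P(k,\vec r\,|Y,\vec a)\\
=\prod_{i=1}^N P(r^i,s^i|a^i,b^i)
\end{multline}
for all inputs and outcomes. The \emph{communication cost} of the protocol
is
\begin{equation}
\label{cost}
\mathcal C\equiv\sup_{p(\vec a)}H(K|Y),
\end{equation}
where $p(\vec a)$ ranges over all joint distributions of Alice's inputs.

Let $\mathcal C_{nl}^{(N)}$ be the infimum of $\mathcal C$ over the
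protocols for $N$ copies. The \emph{nonlocal capacity}
$\mathcal C_{nl}^{asym}$ is the least value of
$\lim_{N\to\infty}\mathcal C/N$ over sequences of protocols, one for each
$N$.

\section{Nonlocal capacity as a minimal channel capacity}

The formula of Ref.~\cite{mw} involves boxes that answer all of Bob's
possible queries at once.

\medskip\noindent
{\bf Definition 1.} A hidden-variable box (HV-box) for $P(r,s|a,b)$ is a
conditional distribution $\rho(r,\mathbf s|a)$, with
$\mathbf s=(s_1,\dots,s_M)$, such that
\begin{equation}
\label{marginals}
\sum_{\mathbf s:\,s_b=s}\rho(r,\mathbf s|a)=P(r,s|a,b)
\end{equation}
for all $r,s,a,b$. The set of HV-boxes is denoted by $\mathcal V$.
\medskip

By Eq.~(\ref{ns1}), this set contains $P(r|a)\prod_bP(s_b|r,a,b)$. For
$\rho\in\mathcal V$, let $C(\rho)\equiv\sup_{p(a)}I(A;\mathbf S)$ be the
capacity of the channel $\rho(\mathbf s|a)=\sum_r\rho(r,\mathbf s|a)$, and
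let
\begin{equation}
\label{defD}
\mathcal D\equiv\inf_{\rho\in\mathcal V}C(\rho)\in[0,\infty].
\end{equation}
The infimum is a minimum, although the arguments below do not need this.
Indeed, the fixed marginals make $\mathcal V$ compact under pointwise
convergence, and $C$ is a supremum of lower semicontinuous functions.

Our goal is the identity $\mathcal C_{nl}^{asym}=\mathcal D$. We begin with
the upper bound. As in Ref.~\cite{mw}, Alice samples an HV-box and sends
$\mathbf s$, and Bob outputs $s_b$. The first lemma lets her sample in such a
way that the message has small entropy given $Y$.

\medskip\noindent
{\bf Lemma 1.} Let $W(t|a)$ be a channel between finite or countable sets,
and let $Y=(Y_t)$ consist of independent exponential variables of mean~1, one
for each output $t$. On input $a$, set
\begin{equation}
\label{race}
T\equiv\mathop{\rm argmin}_{t:\,W(t|a)>0}\ \frac{Y_t}{W(t|a)}.
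\end{equation}
Then $T$ has distribution $W(\cdot|a)$. Moreover, suppose that the input $A$
is random and independent of $Y$, and that
\begin{equation}
\label{hyp}
\E\log\frac{W(T|A)}{q(T)}\le J
\end{equation}
for some distribution $q$ and some $J\in[0,\infty)$. Then
\begin{equation}
\label{entropy}
H(T|Y)\le J+\log(J+1)+2.
\end{equation}

\noindent
{\it Proof.} Fix $a$ and write $w_t=W(t|a)$. The ratio $Y_t/w_t$ is
exponential with rate $w_t$. The probability that it exceeds $z\ge0$ and is
strictly smaller than every other ratio is
\begin{equation}
\int_z^\infty w_te^{-w_tx}\prod_{u\ne t}e^{-w_ux}\,dx=w_te^{-z}.
\end{equation}
For $z=0$, these probabilities sum to~1. Thus $T$ is almost surely well
defined and has distribution $W(\cdot|a)$, and the winning ratio
$Z\equiv Y_T/W(T|a)$ has mean~1.

Now let $A$ be random and put $L\equiv W(T|A)/q(T)$, which is almost surely
finite by Ineq.~(\ref{hyp}). We have $Y_T/q(T)=LZ$ and
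$\E[1/L]\le\sum_tq(t)=1$. Hence $1/L+Z$ has mean at most~2, and Jensen's
inequality gives
\begin{align}
\E\log\Big(1+\frac{Y_T}{q(T)}\Big)
&=\E\log L+\E\log\Big(\frac1L+Z\Big)\nonumber\\
&\le J+1. \label{winner}
\end{align}
Put $\epsilon\equiv1/(J+1)$ and define the weights
\begin{equation}
g(t,y)\equiv\epsilon\Big(1+\frac{y_t}{q(t)}\Big)^{-1-\epsilon},
\end{equation}
with $g(t,y)\equiv0$ if $q(t)=0$. By Ineq.~(\ref{winner}),
\begin{align}
-\E\log g(T,Y)&\le(1+\epsilon)(J+1)-\log\epsilon\nonumber\\
&=J+\log(J+1)+2. \label{length}
\end{align}
The integral of $g(t,y)$ over $y_t\in(0,\infty)$ is $q(t)$, and the density
of $Y_t$ is at most~1. Therefore $\E\,g(t,Y)\le q(t)$. With $P(t|y)$ the
conditional distribution of $T$ given $Y$, Jensen's inequality gives
\begin{align}
H(T|Y)+\E\log g(T,Y)&=\E\log\frac{g(T,Y)}{P(T|Y)}\nonumber\\
&\le\log\sum_t\E\,g(t,Y)\le0.
\end{align}
Together with Ineq.~(\ref{length}), this proves Ineq.~(\ref{entropy}).
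$\square$
\medskip

Lemma~1 is a form of the strong functional representation lemma, and
Eq.~(\ref{race}) is the exponential functional representation of
Ref.~\cite{li-elgamal}, also known as the Gumbel-max trick. The weights $g$
are a continuous analogue of the Zipf code used there for the rank of the
winner. An estimate like Ineq.~(\ref{winner}) for that rank appears in
Ref.~\cite{li-pointwise}. The closest argument is in Ref.~\cite{li-optimal},
where a power-law density bounds the differential entropy of $LZ$, which is
related to $H(T|Y)$ through the Mecke equation. Placing the weights directly
on the outputs $t$ removes these intermediate steps.

The sampler~(\ref{race}) depends neither on $q$ nor on the input
distribution. We may therefore choose $q$ separately for each distribution in
Eq.~(\ref{cost}), as the next proof does.

\medskip\noindent
{\bf Lemma 2.} For every $\rho\in\mathcal V$ with finite capacity
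$C=C(\rho)$ and every $N\ge1$, there is a protocol for $N$ copies with cost
at most $NC+\log(NC+1)+2$.

\smallskip\noindent
{\it Proof.} Apply Lemma~1 to the channel
\begin{equation}
W(\mathbf s^1,\dots,\mathbf s^N|\vec a)=\prod_i\rho(\mathbf s^i|a^i).
\end{equation}
Alice sends $K=T=(\mathbf S^1,\dots,\mathbf S^N)$ and draws each $r^i$
independently from $\rho(r^i|\mathbf S^i,a^i)$. Bob outputs $S^i_{b^i}$ for
the $i$th copy. Given $\vec a$, the pairs $(R^i,\mathbf S^i)$ are independent
with distributions $\rho(\cdot,\cdot|a^i)$, so Eq.~(\ref{marginals}) implies
Eq.~(\ref{exact}).

Given any $p(\vec a)$, let $q$ be the product of the resulting marginal
distributions of $\mathbf S^1,\dots,\mathbf S^N$. Then
\begin{equation}
\E\log\frac{W(T|\vec A)}{q(T)}=\sum_iI(A^i;\mathbf S^i)\le NC,
\end{equation}
and Ineq.~(\ref{entropy}) holds with $J=NC$. $\square$
\medskip

We turn to the lower bound. The constraints~(\ref{marginals}) are linear and
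are imposed separately for each $a$. An average of HV-boxes is therefore an
HV-box, \emph{even if the weights depend on $a$}. This is what allows us to
use correlated inputs. We write $a^{<i}=(a^1,\dots,a^{i-1})$ and
$a^{>i}=(a^{i+1},\dots,a^N)$.

\medskip\noindent
{\bf Lemma 3.} Every protocol for $N$ copies has cost at least
$N\mathcal D$.

\smallskip\noindent
{\it Proof.} As in Refs.~\cite{mw,mpw}, we first tabulate Bob's answers.
Given $Y$ and $K$, run his part of the protocol $M$ times independently, the
$b$th time on the input $(b,\dots,b)$. Let $S^i_b$ be the $i$th outcome of
the $b$th run, and let $\mathbf S^i=(S^i_1,\dots,S^i_M)$. Denote by
$\rho^i(r,\mathbf s|\vec a)$ the distribution of $(R^i,\mathbf S^i)$ on
input $\vec a$. By Eq.~(\ref{exact}),
\begin{equation}
\label{marginals_i}
\sum_{\mathbf s:\,s_b=s}\rho^i(r,\mathbf s|\vec a)=P(r,s|a^i,b)
\end{equation}
for every $\vec a$.

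Fix a real number $d<\mathcal D$. We construct an input distribution
\begin{equation}
p(\vec a)=\prod_{i=1}^Np_i(a^i|a^{<i})
\end{equation}
by choosing its factors in the order $i=N,\dots,1$. Suppose that the factors
$p_j$ with $j>i$ have been chosen for all values of their arguments. For each
prefix $a^{<i}$, define a box with the single input $a^i$ by
\begin{equation}
\label{average}
\sigma_{a^{<i}}(r,\mathbf s|a^i)\equiv
\sum_{a^{>i}}\rho^i(r,\mathbf s|\vec a)\prod_{j>i}p_j(a^j|a^{<j}).
\end{equation}
For $i=N$, this is just $\rho^N$. For each $a^i$, the right-hand side is an
average of distributions with the marginals~(\ref{marginals_i}), so
$\sigma_{a^{<i}}\in\mathcal V$. By Eq.~(\ref{defD}), its capacity exceeds
$d$. We choose $p_i(\cdot|a^{<i})$ to be any distribution of $a^i$ for which
the mutual information between $a^i$ and $\mathbf s$ in this box is at least
$d$.

Now draw $\vec A$ from $p$. Given $A^{<i}=a^{<i}$, the pair
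$(A^i,\mathbf S^i)$ has distribution
$p_i(a^i|a^{<i})\,\sigma_{a^{<i}}(\mathbf s|a^i)$, whatever the factors
$p_1,\dots,p_{i-1}$ are. Thus $I(A^i;\mathbf S^i|A^{<i})\ge d$ for every $i$.
Since $Y$ is independent of $\vec A$, and $\mathbf S^i$ is generated from
$(K,Y)$ alone, the chain rule and the data-processing inequality give
\begin{align}
H(K|Y)&\ge I(\vec A;K|Y)=I(\vec A;K,Y)\nonumber\\
&=\sum_iI(A^i;K,Y|A^{<i})\nonumber\\
&\ge\sum_iI(A^i;\mathbf S^i|A^{<i})\ge Nd.
\end{align}
Hence $\mathcal C\ge Nd$ for every $d<\mathcal D$. $\square$
\medskip

The main theorem of Ref.~\cite{mw} now follows, together with bounds for each
number of copies.

\medskip\noindent
{\bf Theorem 1.} Let $P(r,s|a,b)$ be an NS-box in which $b$ takes finitely
many values and $a$, $r$, $s$ range over finite or countable sets. For every
$N\ge1$,
\begin{equation}
\label{finiteN}
N\mathcal D\le\mathcal C_{nl}^{(N)}\le N\mathcal D+\log(N\mathcal D+1)+2.
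\end{equation}
Consequently,
\begin{equation}
\label{main}
\mathcal C_{nl}^{asym}=\mathcal D=\min_{\rho\in\mathcal V}C(\rho).
\end{equation}

\noindent
{\it Proof.} Lemma~3 gives the first inequality and
$\mathcal C_{nl}^{asym}\ge\mathcal D$. This settles the case
$\mathcal D=\infty$. For finite $\mathcal D$, the second inequality follows
from Lemma~2 by letting $C(\rho)$ tend to $\mathcal D$. A sequence of
protocols with costs at most $\mathcal C_{nl}^{(N)}+1$ then has
$\mathcal C/N\to\mathcal D$. $\square$
\medskip

For $N=1$, Ineqs.~(\ref{finiteN}) also imply the single-shot theorem of
Ref.~\cite{mw} (Theorem~1 there), whose upper bound is
$\mathcal D+2\log(\mathcal D+1)+2\log e$.

\section{Consequence for the communication complexity of channels}

The condition~(\ref{ns2}) was never used, so Theorem~1 holds for every box
with the stated alphabets that satisfies Eq.~(\ref{ns1}). If $r$ takes a
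single value, Eq.~(\ref{ns1}) is automatic. The box is then an arbitrary
conditional distribution $P(s|a,b)$, which describes a preparation $a$
followed by a transmission and a measurement $b$. In this case,
Eq.~(\ref{main}) is the formula for the asymptotic communication complexity
in Theorem~1 of Ref.~\cite{mpw}, and Ineqs.~(\ref{finiteN}) with $N=1$ imply
Theorem~2 of that work.

\section{Conclusions}

We have proved the formula of Montina and Wolf for the nonlocal capacity in
its original setting of exact one-way simulation, discrete alphabets and
finitely many measurements for Bob. The cost is defined by a supremum over
all joint input distributions, and the lower bound takes advantage of this:
with correlated inputs, the coupled optimization of Ref.~\cite{mw} becomes a
sequence of separate choices. In the upper bound, a direct entropy estimate
takes the place of the reverse Shannon theorem. Both arguments work for every
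$N$, so the single-shot and asymptotic results have the same proof.

\end{document}
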